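# Selecting, Rotating and Centering: Sharp Regret Constants for Online PCA with Spare Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the regret of online PCA can be when the algorithm compresses onto $m$ dimensions and the batch comparator onto $k<m$. Let $n$ be the dimension of the instances, $L\le\infty$ a known bound on the comparator's loss, and $N=\min\{n,L\}$. Let $\eta_*>0$ solve $(e^{\eta}-1)/\eta=m/k$. For fixed $k,m$ and $N\to\infty$, the minimax regret is $c\log N+O(\log\log N)$, where

- $c=k/\eta_*$ for subsets of experts with losses in $[0,1]$,
- $c=k/\eta_*+k$ for uncentered PCA with instances of norm at most one, and
- $c=k/\eta_*+k+1$ for centered PCA with each instance within distance one of the mean of its predecessors.

Thus passing from subsets to subspaces costs $k\log N$ to leading order, whatever the fixed number of spare dimensions. For both PCA problems we also find the minimax regret up to absolute constants, for all $k<m\le n/2$ and all $L$. Without a bound on the loss or on the number of trials, it is $\Theta\big(\frac{km}{m-k}\log\frac nm\big)$.

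**Keywords:** principal component analysis, online learning, lower bounds, resource augmentation, density matrix

## 1. Introduction

In online Principal Component Analysis (PCA) an algorithm commits to a random subspace, receives an instance in $\mathbb R^n$, and pays the squared distance from the instance to the subspace. Its regret is its total expected loss minus the loss of the best $k$-dimensional subspace in hindsight. Warmuth and Kuzmin (2008) treated three versions of this problem: subsets of experts, uncentered PCA and centered PCA. For $k\le n/2$ and comparator loss at most $L$, they bounded the regret of the first two by the same expression,

$$\sqrt{2Lk\log\tfrac nk}+k\log\tfrac nk. \tag{1}$$

This agreement is an instance of the "free matrix lunch" (Warmuth, 2007). Their bound for centered PCA has a further $\log T$ term, where $T$ is the number of trials.

Their algorithm has the same rank as its comparator, in contrast to the full rank hypotheses of Crammer (2006). At equal ranks the optimal uncentered regret has order $k+\sqrt{kL}$ (Nie et al., 2013), and the square root hides any logarithmic difference between the three problems. We study the ranks in between: the algorithm uses $m=k+r$ dimensions, of which $r\ge1$ are spare.

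The square root then disappears for large $L$, and the three problems separate. Fix $k<m$, let $\eta_*>0$ solve $(e^\eta-1)/\eta=m/k$, and let $N=\min\{n,L\}\to\infty$. Under the unit normalizations of Section 2, Theorem 11 gives the following minimax regrets, each up to an additive $O(\log\log N)$.

| Problem | Minimax regret | Coefficient for $k=1$, $m=2$ |
|---|---|---|
| subsets of experts | $(k/\eta_*)\log N$ | $\approx0.796$ |
| uncentered PCA | $(k/\eta_*+k)\log N$ | $\approx1.796$ |
| centered PCA | $(k/\eta_*+k+1)\log N$ | $\approx2.796$ |

Each summand corresponds to one use of hindsight. The comparator *selects* the $k$ luckiest directions, *rotates* each of them slightly towards the noise, and *centers* its subspace at the final mean. We construct a single random sequence that collects all three advantages. We also give an algorithm that concedes nothing more to leading order.

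Our second result is uniform in the parameters. For $k<m\le n/2$ and every $L$, the minimax regret of both PCA problems is within absolute constant factors of

$$\min\Big\{k+\sqrt{kL},\ \ \frac{km}{r}\log\Big(2+\min\Big\{\frac nm,\frac{r^2L}{km^2}\Big\}\Big)\Big\} \tag{2}$$

(Theorem 12). In particular, for $2k\le m\le\sqrt{kn}$ and unrestricted $L$, the first term of (1) can be deleted and the second has the optimal order. For subsets the situation is different. When $k=1$, $m=\lceil\sqrt n\rceil$ and $L$ is unrestricted, subsets have constant regret while subspaces have regret $\Theta(\log n)$.

Giving an online algorithm more capacity than its comparator goes back to Sleator and Tarjan (1985). The closest regret bounds we know concern an algorithm that plays several experts, pays the smallest of their losses, and competes with one expert. Bhaskara et al. (2023) obtain regret $O(\log n)$ with two experts per trial. This covers our subset problem for $k=1$, $m=2$ and unit loss vectors, up to the constant. Falck and Orton (2022) give upper bounds and an $\Omega(\log n)$ lower bound in that model for a constant number of plays. Neither paper treats subspaces.

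Boutsidis et al. (2015) allow extra dimensions in a different PCA model, where an instance is seen before it is embedded. Recent work on the regret model, such as Buzaglo et al. (2026), reduces the memory at equal ranks and has regret growing at least like $\sqrt T$. The logarithmic cost of learning a mean alone is classical (Takimoto and Warmuth, 2000; Azoury and Warmuth, 2001).

Our algorithm is built from known parts: capped exponential weights on gains (Nie et al., 2013), the shifted exponentials used in paging (Bansal et al., 2012), and the shrinking step of Frequent Directions (Misra and Gries, 1982; Liberty, 2013). The new ingredients are the rotating adversary and a trace inequality that matches it in the leading constant.

Section 2 defines the three problems. Section 3 presents the algorithm and analyzes it for subsets. Sections 4 and 5 treat uncentered and centered PCA. Section 6 contains the lower bounds and the two main theorems, and Section 7 lists open problems.

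## 2. Setup of Online PCA with Spare Dimensions

Throughout, $1\le k<m<n$ are integers, $r=m-k$, and logarithms are natural. Scalar functions act on symmetric matrices through their eigenvalues. We write $\mathrm{top}_k(C)$ for the sum of the $k$ largest eigenvalues of $C$.

In trial $t$ the algorithm draws a projection matrix $P^{t-1}$ of rank $m$. It receives an instance matrix $0\preceq S^t\preceq I$ and loses $\mathrm{tr}((I-P^{t-1})S^t)$. With $C=\sum_tS^t$, the batch loss at rank $k$ is $L^*=\mathrm{tr}\,C-\mathrm{top}_k(C)$. If $L_{\rm alg}$ is the total expected loss of the algorithm, then its regret is

$$L_{\rm alg}-L^*=\mathrm{top}_k(C)-\sum_t\mathbb E\,\mathrm{tr}(P^{t-1}S^t). \tag{3}$$

We call $\mathrm{tr}(P^{t-1}S^t)$ the *gain* in trial $t$.

In the *subset problem*, $S^t=\mathrm{diag}(\ell^t)$ with $\ell^t\in[0,1]^n$, and $P^{t-1}$ is diagonal. In *uncentered PCA*, $S^t=x^t(x^t)^\top$ with $\|x^t\|\le1$.

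In *centered PCA* the algorithm also picks a center $c^{t-1}$ and loses $\|(I-P^{t-1})(x^t-c^{t-1})\|^2$. Here $L^*$ is the loss of the best fixed center and rank $k$ projection. Let $\bar x^t$ be the mean of the first $t$ instances, with $\bar x^0=0$. We assume

$$\|x^t-\bar x^{t-1}\|\le1\quad\text{for all }t. \tag{4}$$

This holds, for example, if the data have diameter at most one and $\|x^1\|\le1$. Our leading constant for centered PCA refers to normalization (4).

For $L\in[0,\infty]$, the *minimax regret* is the infimum over randomized algorithms of the supremum of the regret over all finite sequences with $L^*\le L$. The algorithm knows $n,k,m,L$, and the sequence does not depend on its random choices. We denote the three minimax regrets by $R_{\rm set}$, $R_{\rm unc}$ and $R_{\rm cen}$.

We use three results of Warmuth and Kuzmin (2008).

**Fact 1** (their Theorem 2 and Section 5). *Let $W\succeq0$ have trace one and eigenvalues at most $\frac1{n-m}$. From an eigendecomposition of $W$ one can sample a rank $m$ projection $P$ with $\mathbb E(I-P)=(n-m)W$. If $W$ is diagonal, then $P$ can be taken diagonal.*

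**Fact 2** (their Theorem 6, started at $I/n$). *For every $\eta>0$, there is an uncentered algorithm of rank $k$ with*

$$L_{\rm alg}\le\frac{\eta L^*+(n-k)\log\frac n{n-k}}{1-e^{-\eta}}\le(1+\eta)\Big(L^*+\frac k\eta\Big).$$

Enlarging its subspaces to dimension $m$ does not increase its loss.

**Fact 3** (their Section 2 and Lemma 7). *The centered batch loss of $x^1,\dots,x^T$ equals the uncentered batch loss of the vectors $\sqrt{1-1/t}\,(x^t-\bar x^{t-1})$, for $t=1,\dots,T$.*

Finally, let $\rho(y)=(e^y-1)/y$ for $y>0$. This function increases from $1$ to $\infty$. It satisfies $1-1/\rho(y)\le y/2$ and $\rho(y)\le e^y$, and also $\rho(y)\le1+y$ when $y\le1$.

## 3. Learning Subsets with Spare Experts

The same algorithm serves for subsets and subspaces, so we state it for matrices. It has a learning rate $\eta>0$, a floor $0<\gamma\le\frac12$ and a capacity $k<\kappa\le m$. We always require

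$$(\kappa-k)(1-\gamma)\ge k(\rho(\eta)-1). \tag{5}$$

For $a\ge0$ define

$$w(a)=\min\{\gamma e^{\eta a},1\},\qquad \widetilde w(a)=\frac{w(a)-\gamma}{1-\gamma}.$$

---

**Algorithm 1** Capped Exponential Weights with Shrinking

**input:** $\eta,\gamma,\kappa$ satisfying (5); set $A^0=0$

**for** $t=1,2,\dots$ **do**

1. Form $W^{t-1}=\big(I-\widetilde w(A^{t-1})\big)\big/\big(n-\mathrm{tr}\,\widetilde w(A^{t-1})\big)$.
2. Draw a rank $m$ projection $P^{t-1}$ from $W^{t-1}$ by Fact 1.
3. Receive $S^t$.
4. Set $A^t=(A^{t-1}+S^t-\lambda_tI)_+$, with the smallest $\lambda_t\ge0$ for which $\mathrm{tr}\,\widetilde w(A^t)\le\kappa$.

**end for**

---

Here $(\cdot)_+$ replaces negative eigenvalues by zero. The shift $\lambda_t$ exists because $\widetilde w$ is continuous and nondecreasing, with $\widetilde w(0)=0$. The eigenvalues of $W^{t-1}$ are at most $\frac1{n-\kappa}\le\frac1{n-m}$, so Fact 1 applies. Each trial needs one eigendecomposition.

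We abbreviate

$$\varepsilon=\eta\gamma,\qquad \Gamma=\exp\Big(2\varepsilon-\frac{m-\kappa}{n}\Big).$$

The following lemma reduces the analysis to an inequality for one trial. Its treatment of the shifts follows the analysis of Frequent Directions (Liberty, 2013; Ghashami and Phillips, 2014).

**Lemma 1** *Let $p:[0,\infty)\to[0,1]$ be continuous, with $p\ge w/\rho(\eta)$, $p(0)=\gamma/\rho(\eta)$ and $\int_0^\infty(1-p)\le D$. Put $G(a)=\int_0^a(1-p)$. Suppose that in every trial, $A=A^{t-1}$ and $S=S^t$ satisfy*

$$\mathrm{tr}\big(S(I-w(A))\big)\le(1+\varepsilon)\big(\mathrm{tr}\,G(A+S)-\mathrm{tr}\,G(A)\big). \tag{6}$$

*Then Algorithm 1 has*

$$L_{\rm alg}\le\Gamma\Big(L^*+\frac{kD}{1-\gamma}\Big). \tag{7}$$

**Proof** Write $\rho=\rho(\eta)$ and $\delta=\gamma/\rho$, and let

$$F(a)=(1-\delta)a-G(a)=\int_0^a(p-\delta).$$

Then $F\ge0$, $F'(0)=0$ and $F(a)\ge(1-\delta)a-D$. Condition (5) is equivalent to $\kappa(1-\gamma)\ge k(\rho-\gamma)$. Therefore

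$$F'\ge\frac{w-\gamma}{\rho}=\frac{1-\gamma}\rho\,\widetilde w\ge\frac k\kappa(1-\delta)\,\widetilde w.$$

Let $B^t=A^{t-1}+S^t$. For $0\le\lambda<\lambda_t$ we have $\mathrm{tr}\,\widetilde w((B^t-\lambda I)_+)>\kappa$, and hence

$$\mathrm{tr}\,F(B^t)-\mathrm{tr}\,F(A^t)=\int_0^{\lambda_t}\mathrm{tr}\,F'\big((B^t-\lambda I)_+\big)\,d\lambda\ge(1-\delta)k\lambda_t.$$

With $\Lambda=\sum_t\lambda_t$, telescoping gives

$$\sum_t\big(\mathrm{tr}\,G(B^t)-\mathrm{tr}\,G(A^{t-1})\big)\le(1-\delta)(\mathrm{tr}\,C-k\Lambda)-\mathrm{tr}\,F(A^T).$$

Taking positive parts only increases a matrix, so $A^T\succeq C-\Lambda I$. Keeping only the $k$ largest eigenvalues of $A^T$, we get

$$\mathrm{tr}\,F(A^T)\ge(1-\delta)\big(\mathrm{top}_k(C)-k\Lambda\big)-kD.$$

The preceding sum is thus at most $(1-\delta)L^*+kD$.

The expected loss in trial $t$ is

$$(n-m)\,\mathrm{tr}(W^{t-1}S^t)\le\frac{n-m}{n-\kappa}\cdot\frac{\mathrm{tr}\big(S^t(I-w(A^{t-1}))\big)}{1-\gamma}.$$

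By (6),

$$L_{\rm alg}\le\frac{n-m}{n-\kappa}\cdot\frac{1+\varepsilon}{1-\gamma}\big((1-\delta)L^*+kD\big).$$

To obtain (7), use $\frac{n-m}{n-\kappa}\le e^{-(m-\kappa)/n}$ and $\frac{1-\delta}{1-\gamma}=1+\frac{\gamma(1-1/\rho)}{1-\gamma}\le1+\varepsilon$. ■

**Theorem 2** *For loss vectors in $[0,1]^n$, Algorithm 1 predicts with subsets of size $m$ and satisfies (7) with*

$$D=D_{\rm set}=\frac1\eta\log\frac{\rho(\eta)}\gamma.$$

**Proof** All matrices remain diagonal. Take $p(a)=\min\{\gamma e^{\eta a}/\rho(\eta),1\}$, which equals one for $a\ge D_{\rm set}$. Since $p$ is nondecreasing, for $0\le s\le1$ we have

$$\int_a^{a+s}p\le s\int_a^{a+1}p\le s\,w(a).$$

Thus $s(1-w(a))\le G(a+s)-G(a)$. Summing over the coordinates gives (6). ■

The factor $\Gamma$ is at most one when $\gamma$ is small enough and $\kappa<m$. The regret bound then depends on neither $L^*$ nor the number of trials.

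## 4. Uncentered Online PCA

For subsets, a coordinate far above the cap causes no further regret, and $p$ could be set to one there. An eigenvector can still turn. As Section 6.1 will show, raising an eigenvalue from $a$ to $a+da$ can cause regret of about $da/a$. We therefore need a function with $1-p(a)\approx1/a$ over a long range.

To construct it, we let the learning rate *in the analysis* decay beyond the cap. Let $\tau=\frac1\eta\log\frac1\gamma$ be the point where $w$ reaches one, and put

$$\chi(y)=\frac2{y+\varepsilon}+2\log\frac\eta y,\qquad0<y\le\eta.$$

This function is strictly decreasing and tends to infinity as $y\to0$. Define a continuous nonincreasing rate by

$$y(a)=\begin{cases}\eta,&a\le\tau+\chi(\eta),\\ \chi^{-1}(a-\tau),&a>\tau+\chi(\eta).\end{cases}$$

For $0\le u\le1$ set

$$p(a)=\frac{w(a)}{\rho(y(a))},\qquad h_u(a)=w(a)\,\frac{e^{uy(a)}-1}{e^{y(a)}-1},\qquad q_u=y\,h_u+\varepsilon(1-p). \tag{8}$$

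These functions are nonnegative, and

$$h_0=0,\qquad h_1=w,\qquad \partial_uh_u=y\,h_u+p,\qquad up\le h_u\le u. \tag{9}$$

The inequalities follow from $uy\le e^{uy}-1\le u(e^y-1)$.

**Lemma 3** *For $0\le u\le1$ and $0\le a<b$,*

$$\frac{h_u(b)-h_u(a)}{b-a}\le\frac{q_u(a)+q_u(b)}2.$$

**Proof** We may assume $u>0$. Write $h=h_u$, $z=b-a$, $y_a=y(a)$ and $y_b=y(b)$. We use the inequality between the logarithmic and arithmetic means,

$$s'-s\le\tfrac12(s+s')\log(s'/s)\qquad(0<s\le s'). \tag{10}$$

With $\psi(y)=y/(1-e^{-y})$,

$$\frac{d}{dy}\log\frac{e^{uy}-1}{e^y-1}=\frac{\psi(uy)-\psi(y)}y\in[-1,0],$$

because $\psi$ increases while $\psi(y)-y=1/\rho(y)$ decreases. Hence $h$ is nondecreasing, and

$$h(b)\le e^{y_a-y_b}h(a)\quad\text{if }a\ge\tau. \tag{11}$$

*Case 1: $y_b=\eta$.* On $[0,b]$ the function $h$ is a constant multiple of $w$. Thus $\log(h(b)/h(a))\le\eta z$, and (10) proves the claim.

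*Case 2: $y_b<\eta$ and $z\ge2/(y_b+\varepsilon)$.* By (9), $h(b)-h(a)\le1-p(a)$. Therefore

$$\frac{h(b)-h(a)}z\le\frac{y_b+\varepsilon}2\big(h(b)-h(a)\big)\le\frac{y_bh(b)+\varepsilon(1-p(a))}2,$$

which suffices.

*Case 3: $y_b<\eta$ and $z<2/(y_b+\varepsilon)$.* Since $b=\tau+\chi(y_b)\ge\tau+2/(y_b+\varepsilon)$, we have $a>\tau$. Also $a\le\tau+\chi(y_a)$, so

$$z\ge\frac2{y_b+\varepsilon}-\frac2{y_a+\varepsilon}+2\log\frac{y_a}{y_b}.$$

This gives $\log(y_a/y_b)\le z/2$. Together with the assumed upper bound on $z$, it also gives $\log(y_a/y_b)\le1/y_a$. By (10),

$$y_a-y_b\le\min\{1,\ z(y_a+y_b)/4\}.$$

Now apply (11) and the inequality $e^s-1\le2s$ for $s\in[0,1]$:

$$h(b)-h(a)\le2(y_a-y_b)h(a)\le\tfrac z2(y_a+y_b)h(a)\le\tfrac z2\big(y_ah(a)+y_bh(b)\big).\qquad■$$

We now pass to matrices. The first step below is the argument behind the mean value trace inequality of Mackey et al. (2014).

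**Lemma 4** *With $p$ as in (8), inequality (6) holds for all $A\succeq0$ and $0\preceq S\preceq I$.*

**Proof** Let $X,Y\succeq0$ have eigenvalues $a_i,b_j$ and orthonormal eigenvectors $\mathbf a_i,\mathbf b_j$. Lemma 3 implies

$$(b_j-a_i)\big(h_u(b_j)-h_u(a_i)\big)\le\tfrac12(b_j-a_i)^2\big(q_u(a_i)+q_u(b_j)\big).$$

Multiply by $(\mathbf a_i\cdot\mathbf b_j)^2$ and sum over $i,j$. The result is

$$\mathrm{tr}\big((Y-X)(h_u(Y)-h_u(X))\big)\le\tfrac12\mathrm{tr}\big((Y-X)^2(q_u(X)+q_u(Y))\big).$$

Take $Y=X+\sigma S$ with $\sigma>0$. Since $S^2\preceq S$ and $q_u\ge0$,

$$\frac1\sigma\,\mathrm{tr}\big(S(h_u(Y)-h_u(X))\big)\le\tfrac12\mathrm{tr}\big(S(q_u(X)+q_u(Y))\big). \tag{12}$$

Put $A_s=A+sS$ and consider the continuous function $\Phi(s)=\mathrm{tr}(S\,h_{1-s}(A_s))$ on $[0,1]$. Inequality (12) bounds the effect of changing the matrix argument. The effect of changing the subscript is given by $\partial_uh_u(a)$, which is jointly continuous in $(u,a)$. By (9),

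$$\limsup_{\sigma\downarrow0}\frac{\Phi(s+\sigma)-\Phi(s)}\sigma\le\mathrm{tr}\big(S\,(q_{1-s}-y\,h_{1-s}-p)(A_s)\big)=(1+\varepsilon)\,\mathrm{tr}\big(S\,G'(A_s)\big)-\mathrm{tr}\,S.$$

The right side is the derivative of $(1+\varepsilon)\,\mathrm{tr}\,G(A_s)-s\,\mathrm{tr}\,S$. A continuous function with nonpositive upper right derivative is nonincreasing, so

$$\Phi(1)-\Phi(0)\le(1+\varepsilon)\big(\mathrm{tr}\,G(A+S)-\mathrm{tr}\,G(A)\big)-\mathrm{tr}\,S.$$

Since $\Phi(1)=0$ and $\Phi(0)=\mathrm{tr}(Sw(A))$, this is (6). ■

**Theorem 5** *For instance matrices $0\preceq S^t\preceq I$, and in particular for uncentered PCA, Algorithm 1 satisfies (7) with*

$$D=D_{\rm unc}=\frac1\eta\log\frac1\gamma+\log\Big(1+\frac1\gamma\Big)+\eta.$$

**Proof** We have $p(0)=\gamma/\rho(\eta)$, and $y\le\eta$ gives $w/\rho(\eta)\le p\le1$. For $a\ge\tau$ we have $1-p(a)\le y(a)/2$. Computing the area under $y$ through its inverse yields

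$$\int_0^\infty(1-p)\le\tau+\frac12\int_\tau^\infty y(a)\,da=\tau+\frac12\int_0^\eta\chi(y)\,dy=\tau+\log\Big(1+\frac\eta\varepsilon\Big)+\eta.$$

The theorem follows from Lemmas 1 and 4. ■

## 5. Centered Online PCA

Any uncentered algorithm yields a centered one. We run it on the vectors of Fact 3, use its projections, and predict with the center $\bar x^{t-1}$.

**Theorem 6** *Assume (4), and let $L_{\rm unc}$ be the expected loss of the uncentered algorithm in this construction. For every $0<\xi\le1$, the centered algorithm has*

$$L_{\rm alg}\le(1+\xi)L_{\rm unc}+2+\log(1/\xi).$$

**Proof** Let $\ell_t\in[0,1]$ be the expected uncentered loss in trial $t$. The expected centered loss is at most one for $t=1$, and equals $\ell_t+\ell_t/(t-1)$ for $t\ge2$. The extra terms with $t-1\ge1/\xi$ sum to at most $\xi L_{\rm unc}$. The others sum to at most $1+\log(1/\xi)$. ■

### 5.1 Tuning the Parameters

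By Fact 3, the centered and uncentered runs have the same batch loss. Theorems 5 and 6 with $\xi=\varepsilon\le1$ therefore give, for centered PCA,

$$L_{\rm alg}\le e^{3\varepsilon-(m-\kappa)/n}\Big(L^*+\frac{kD_{\rm unc}}{1-\gamma}\Big)+2+\log\frac1\varepsilon. \tag{13}$$

From now on let

$$N=\min\{n,L\},\qquad\zeta=\frac rm,\qquad M=\min\Big\{\frac nm,\frac{\zeta^2L}k\Big\},\qquad\rho(\eta_*)=\frac mk.$$

**Corollary 7** *(a) For fixed $k<m$ and $N\to\infty$, the regrets $R_{\rm set},R_{\rm unc},R_{\rm cen}$ are at most $c\log N+O(\log\log N)$, with $c=k/\eta_*$, $k/\eta_*+k$ and $k/\eta_*+k+1$, respectively.*

*(b) For all parameters, $R_{\rm unc}$ and $R_{\rm cen}$ are at most an absolute constant times*

$$\min\{k+\sqrt{kL},\ (k/\zeta)\log(2+M)\}.$$

**Proof** (a) Let $\nu=1/\log N$, and choose

$$\kappa=m-\nu,\qquad\gamma=\nu^2/N,\qquad k\rho(\eta)=m-2\nu.$$

For large $N$ we have $\kappa(1-\gamma)\ge k\rho(\eta)$, which implies (5). Also $\eta=\eta_*-O(\nu)$.

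If $N=n$, then eventually $3\varepsilon\le\nu/n$, and the coefficient of $L^*$ in (7) and (13) is at most one. If $N=L$, this coefficient is at most $1+O(\gamma)$ and adds at most $O(\gamma L)=o(1)$ to the regret. In both cases the coefficient of $kD$ is at most $1+O(\gamma)$. Substituting $\log(1/\gamma)=\log N+2\log\log N$ into $D_{\rm set}$, $D_{\rm unc}$ and $\log(1/\varepsilon)$ gives the three bounds.

(b) Choose

$$\kappa=k+r/2,\qquad\eta=\zeta/4,\qquad\gamma=1/(2+2M).$$

Then $k(\rho(\eta)-1)\le k\eta\le r/4$, so (5) holds. Since $\varepsilon\le1/8$, the coefficient of $L^*$ is at most $e^{3\varepsilon}\le1+4\varepsilon$.

If $M=n/m$, then $3\varepsilon\le r/(2n)$ and the coefficient is in fact at most one. Otherwise it adds at most $4\varepsilon L\le k/(2\zeta)$ to the regret. The remaining terms of (7) and (13) are $O((k/\zeta)\log(2+M))$.

For finite $L$, the bound $O(k+\sqrt{kL})$ follows from Fact 2 and Theorem 6 with $\eta=\xi=\sqrt{k/(k+L)}$. ■

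## 6. Lower Bounds

We first show that simply raising the rank in the original algorithms does not give regret logarithmic in the dimension. After that we turn to bounds that hold for every algorithm.

**Theorem 8** *Let $k<m\le n/2$. Run Capped Hedge or its uncentered PCA version (Algorithms 3 and 5 of Warmuth and Kuzmin, 2008) with rank $m$, uniform initial weights and any fixed learning rate $\eta>0$. Over sequences of standard basis vectors, the supremum of its regret against rank $k$ is at least $\lfloor n/3\rfloor/(4m)$.*

**Proof** The two algorithms have the same expected losses on basis vectors. Let $e^{-a_i}$ be the probability that Capped Hedge omits coordinate $i$, so that $\sum_i(1-e^{-a_i})=m$. The exponential update followed by capping replaces every $a_i$ by $(a_i+\eta\ell_i-\lambda)_+$, with a common $\lambda\ge0$. Let $B=\lfloor n/3\rfloor$.

Suppose first that $B(1-e^{-\eta/2})\le m$, and present $e_1$ repeatedly. The batch loss is zero. In the limit, the algorithm loses at least

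$$\Big(1-\frac mn\Big)\sum_{t\ge0}e^{-\eta t}\ge\frac1{2(1-e^{-\eta})}\ge\frac1{4(1-e^{-\eta/2})}\ge\frac B{4m}.$$

Otherwise present $e_1,\dots,e_n$ cyclically. The shifts in any $B$ consecutive trials sum to more than $\eta/2$. If they did not, all $B$ presented coordinates would end with $a_i\ge\eta/2$, contradicting $\sum_i(1-e^{-a_i})=m$. The shifts in a full cycle therefore sum to more than $3\eta/2$, while each $a_i$ is raised by only $\eta$.

After finitely many cycles, every coordinate has $a_i=0$ when it is presented. From then on the algorithm loses $n$ per cycle and the comparator loses $n-k$, so the regret is unbounded. ■

The remaining lower bounds use random sequences of at most $L$ unit vectors, or sequences with $L^*=0$. Every realization thus obeys the loss bound, and a lower bound on the expected regret is a lower bound on the minimax regret. We repeatedly use the following observation. If $x$ is uniform over an orthonormal basis of a $d$-dimensional subspace, or over its unit sphere, then any rank $m$ projection has expected gain at most $m/d$.

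### 6.1 Rotating and Centering

In the next construction, each instance mixes a direction of the comparator with fresh noise. Knowing that direction does not help the algorithm predict the noise. The comparator, however, can tilt towards the noise afterwards.

**Lemma 9** *Suppose the instances so far, with sum of outer products $C$, lie in a $d$-dimensional subspace $U$. Let $v_1,\dots,v_k\in U$ be orthonormal, and put $\mu_i=v_i^\top Cv_i$. Let $0<\alpha<1$, and let $J\ge1$ be an integer with $d+kJ\le n/2$.*

*There is a random continuation by $kJ$ unit vectors on which every algorithm has expected gain at most $kJ(\alpha+2m/n)$, and after which the new sum $C'$ always satisfies*

$$\mathrm{top}_k(C')\ge k\alpha J+\sum_{i=1}^kf(\mu_i),\qquad f(\mu)=\mu+(1-\alpha)\log\Big(1+\frac{\alpha J}{1+\mu}\Big).$$

**Proof** We apply the following step $J$ times to each $v_i$. Let $v$ be its current value and let $\mu=v^\top Cv$ for the current $C$. Draw $g$ uniformly from the unit sphere of $U^\perp$, and present

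$$x=\sqrt\alpha\,v+\sqrt{1-\alpha}\,g.$$

The cross term in the algorithm's gain has mean zero. Since $\dim U^\perp\ge n/2$, the expected gain is at most $\alpha+2m/n$.

Because $Cg=0$, the quadratic form of $C+xx^\top$ on the span of $v$ and $g$ has the matrix

$$\begin{pmatrix}\mu+\alpha&\sqrt{\alpha(1-\alpha)}\\ \sqrt{\alpha(1-\alpha)}&1-\alpha\end{pmatrix}.$$

Let $\mu'$ be its larger eigenvalue. Replace $v$ by a corresponding unit eigenvector, add $g$ to $U$, and add $xx^\top$ to $C$. The $k$ vectors remain orthonormal, and the values $v_j^\top Cv_j$ of the other vectors do not change.

Put $\Delta=\mu'-\mu$, which lies in $[\alpha,1]$. The characteristic equation $\mu'^2-(\mu+1)\mu'+(1-\alpha)\mu=0$ can be rewritten as

$$\Delta=\alpha+(1-\alpha)\frac\Delta{\mu'}.$$

Moreover,

$$\frac\Delta{\mu'}\ge\frac\Delta{1+\mu}\ge\log\frac{1+\mu'}{1+\mu}.$$

Over the $J$ steps the logarithms telescope. The final value of $\mu$ is at least $\mu_i+\alpha J$, and inserting this into the telescoped logarithm shows that it is at least $\alpha J+f(\mu_i)$. Summing over the $k$ final orthonormal vectors proves the lemma. ■

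The next lemma reverses the reduction of Section 5.

**Lemma 10** *Let $z^1,\dots,z^T$ be a random sequence of vectors of norm at most one whose uncentered batch loss is always at most $L$. Suppose every uncentered algorithm has expected regret at least $R$ on it. If $P^*$ is a best rank $k$ projection for the sequence, then*

$$R_{\rm cen}\ge R+\mathbb E\sum_{t=1}^T\frac{\|(I-P^*)z^t\|^2}t.$$

**Proof** Draw independent uniform signs $\sigma_t$ and give a centered algorithm the instances $x^t=\bar x^{t-1}+\sigma_tz^t$. These satisfy (4). Averaging over $\sigma_t$ shows that its expected loss in trial $t$ is

$$\mathbb E\|(I-P^{t-1})z^t\|^2+\mathbb E\|(I-P^{t-1})(\bar x^{t-1}-c^{t-1})\|^2.$$

The first term is the loss of an uncentered algorithm on $z^t$, namely the one that draws the signs itself and simulates the centered algorithm. The second term is nonnegative.

By Fact 3, the centered batch loss is at most $\sum_t(1-1/t)\|(I-P^*)z^t\|^2$, which is at most $L$. Subtracting gives the claim. ■

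### 6.2 The Leading Constants

**Theorem 11** *Fix integers $1\le k<m$, and let $\eta_*>0$ solve $(e^\eta-1)/\eta=m/k$. For the three problems of Section 2, as $N=\min\{n,L\}\to\infty$,*

$$\begin{aligned}R_{\rm set}&=(k/\eta_*)\log N+O(\log\log N),\\ R_{\rm unc}&=(k/\eta_*+k)\log N+O(\log\log N),\\ R_{\rm cen}&=(k/\eta_*+k+1)\log N+O(\log\log N).\end{aligned}$$

*The hidden constants depend only on $k$ and $m$.*

**Proof** The upper bounds are Corollary 7(a). For the lower bounds put $\beta=e^{\eta_*}$ and $H=\beta\log\beta-\beta+1>0$. The equation for $\eta_*$ gives

$$k\beta-m=kH/\eta_*. \tag{14}$$

Choose

$$d=k\Big\lfloor\frac N{\log^2N}\Big\rfloor,\quad\theta=\Big\lfloor\frac{\log d-2\log\log d}H\Big\rfloor,\quad J=\Big\lfloor\frac N{\log N}\Big\rfloor,\quad\alpha=\frac1{\log N}.$$

For large $N$ we have $d\theta+kJ\le L$ and $d+kJ\le n/2$.

*Selecting.* Present $d\theta$ independent uniform draws from $e_1,\dots,e_d$. Every algorithm has expected gain at most $m\theta$. Split the $d$ coordinates into $k$ equal groups. Let $v_i$ be the most frequent basis vector in group $i$, and let $\mu_i$ be its count.

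We estimate $\mu_i$ as in the classical analysis of balls in bins (Raab and Steger, 1998). Let $j=\lceil\beta\theta\rceil$. Since $\theta=\Theta(\log d)$, a given coordinate has count exactly $j$ with probability

$$\pi=\binom{d\theta}j d^{-j}\Big(1-\frac1d\Big)^{d\theta-j}=(1+o(1))\frac{e^{-\theta}\theta^j}{j!}=\Omega\big(\theta^{-1/2}e^{-H\theta}\big),$$

by Stirling's formula. Hence $\pi d/k=\Omega(\log^{3/2}d)$.

Multinomial counts $X_i$ satisfy $\Pr(X_i\le s_i\text{ for all }i)\le\prod_i\Pr(X_i\le s_i)$ for any thresholds $s_i$ (Mallows, 1968). Thus

$$\Pr(\mu_i<j)\le(1-\pi)^{d/k}\le\exp\big(-\Omega(\log^{3/2}d)\big),$$

and $\mathbb E\mu_i\ge\beta\theta-1$ for large $N$. By (3) and (14), the expected regret at this point is at least

$$(k\beta-m)\theta-k=\frac k{\eta_*}\log N-O(\log\log N).$$

This proves the bound for subsets.

*Rotating.* Continue by Lemma 9 with $U=\mathrm{span}(e_1,\dots,e_d)$. The function $f$ is convex and nondecreasing on $[0,\infty)$, so $\mathbb Ef(\mu_i)\ge f(\beta\theta-1)$. The expected regret over both phases is therefore at least

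$$(k\beta-m)\theta-k+k(1-\alpha)\log\Big(1+\frac{\alpha J}{\beta\theta}\Big)-\frac{2kmJ}n.$$

Here $\alpha J/(\beta\theta)=\Theta(N/\log^3N)$ and $J/n=o(1)$. The second phase thus adds $k\log N-O(\log\log N)$. This proves the bound for uncentered PCA.

*Centering.* Apply Lemma 10 to the whole sequence, now called $z^1,z^2,\dots$. For $t\le d\theta$ let $g_t=\|P^*z^t\|^2\in[0,1]$. Let $X_1,\dots,X_d$ be the counts of the first phase. Since $P^*$ has rank $k$, we have $\sum_{t\le d\theta}g_t\le k\max_iX_i$. Furthermore,

$$\mathbb E\max_iX_i\le\log\sum_i\mathbb Ee^{X_i}\le\log d+(e-1)\theta=O(\log N).$$

With $s=\lceil\log N\rceil$, the sum in Lemma 10 has expectation at least

$$\mathbb E\sum_{t=s}^{d\theta}\frac{1-g_t}t\ge\log\frac{d\theta}s-\frac{k\,\mathbb E\max_iX_i}s=\log N-O(\log\log N).$$

This proves the bound for centered PCA. ■

The lower bounds use only rank one instances, while Theorems 2 and 5 allow all eigenvalues in $[0,1]$. The gap of $k\log N$ is therefore the same whether both problems are played with rank one instances or both with general ones.

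### 6.3 All Ranks and Loss Bounds

**Theorem 12** *There are absolute constants $c_1,c_2>0$ such that, for all integers $1\le k<m\le n/2$ and all $L\in[0,\infty]$, both $R_{\rm unc}$ and $R_{\rm cen}$ lie between $c_1$ and $c_2$ times expression (2).*

**Proof** Expression (2) is the bound of Corollary 7(b). For the lower bound we give random sequences for uncentered PCA. Lemma 10 transfers each of them to centered PCA.

*A bound of order $k$.* Present $k$ basis vectors drawn uniformly without replacement, so that $L^*=0$. After $j$ draws, the expected loss on the next one is at least

$$1-\frac m{n-j}\ge\frac{m-j}{2m}\ge\frac{k-j}{2k}.$$

Summing over $j=0,\dots,k-1$ gives regret at least $k/4$.

*Many spare dimensions.* Let $J=\lfloor\min\{n/(4m),L/k\}\rfloor$, so that $M<4(J+1)$. If $J\ge1$, then $k+kJ\le n/2$ and $kJ\le L$. Apply Lemma 9 to the empty sequence with $d=k$ and $\alpha=\frac12$. This gives regret at least

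$$\frac k2\log\Big(1+\frac J2\Big)-\frac k2.$$

The larger of this and $k/4$ is $\Omega(k\log(2+M))$. If $J=0$, then $k/4$ alone has this order. This proves the theorem for $\zeta>1/16$.

*Few spare dimensions.* Let $\zeta\le1/16$. We use a knockout tournament, as Nie et al. (2013) do at equal ranks, and choose its stage length according to $\zeta$.

Fix integers $s,\theta\ge1$ with $k2^s\le n$, and start with $k2^s$ live coordinates. In a stage with $d$ live coordinates, pair them and present $d\theta$ independent uniform draws from them. In each pair, the coordinate with the larger count in that stage survives, with ties broken uniformly. After $s$ stages, $k$ coordinates remain and fewer than $2^{s+1}k\theta$ instances have been used.

The difference $Z$ of the two counts in a pair has $\mathbb EZ^2=2\theta$ and $\mathbb EZ^4\le2\theta+12\theta^2\le14\theta^2$. By Hölder's inequality,

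$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac34\sqrt\theta.$$

The winner of a pair thus has expected count at least $\theta+\frac38\sqrt\theta$ in that stage. Conditional on everything up to the end of the stage, its winners are equally likely to survive the remaining stages. The final $k$ survivors therefore collect at least $k(\theta+\frac38\sqrt\theta)$ in expectation from each stage, while the algorithm gains at most $m\theta$. The expected regret is at least

$$s\Big(\frac38k\sqrt\theta-r\theta\Big)\ge\frac{sk\sqrt\theta}4\qquad\text{if }\sqrt\theta\le\frac k{8r}. \tag{15}$$

Let $\theta_0=\lfloor(16\zeta)^{-2}\rfloor\ge1$. Since $k\ge m/2$, every $\theta\le\theta_0$ meets the condition in (15). There are three cases.

1. If $L<4k$, then $k/4$ is already $\Omega(k+\sqrt{kL})$.
2. If $4k\le L<4k\theta_0$, take $s=1$ and $\theta=\lfloor L/(4k)\rfloor$. Then (15) is $\Omega(k+\sqrt{kL})$.
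3. If $L\ge4k\theta_0$, put $M'=\min\{n/k,\,L/(2k\theta_0)\}$, which is at least $\max\{2,M\}$. Take $\theta=\theta_0$ and $s=\lfloor\log_2M'\rfloor$. Then (15) is $\Omega((k/\zeta)\log(2+M))$.

In the last two cases $k2^s\le n$ and the length is at most $L$, as required. ■

When $m$ grows with $n$, subsets and subspaces can differ in their order of growth.

**Corollary 13** *Let $k=1$, $m=\lceil\sqrt n\rceil$ and $L=\infty$. For all large $n$ we have $R_{\rm set}\le6$, whereas $R_{\rm unc}=\Theta(\log n)$.*

**Proof** The second claim is a case of Theorem 12. For the first, use Theorem 2 with $\eta=\frac14\log n$, $\gamma=1/n$ and $\kappa=m/2$. Then $\rho(\eta)\le n^{1/4}$. For large $n$, condition (5) holds, $\Gamma\le1$ and $D_{\rm set}\le5$. ■

## 7. Conclusions

With fixed ranks $k<m$, the leading term of the minimax regret splits into three parts. Selecting directions costs $(k/\eta_*)\log N$, rotating them costs $k\log N$, and centering costs $\log N$. Only the first coefficient decreases as spare dimensions are added. The same algorithm is optimal to leading order for subsets and for subspaces, even though the two problems have different values.

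Several questions remain open. We have not determined the coefficients of $\log\log N$ in Theorem 11. Theorem 12 does not cover $m>n/2$. The centered constant is proved under normalization (4), and a bound on the diameter of the data may lead to a different constant. Finally, when $L<n$ our tuning uses $L$. We do not know whether the same constants can be attained without knowing it in advance.
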